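# Sharp rates for distribution regression with indefinite kernels and two Hölder exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage distribution regression with $m$ bags of $N$ points and a possibly asymmetric kernel. The kernel has Hölder exponent $h_1$ in its center and $h_2$ in its evaluation point. Existing bounds use $\min\{h_1,h_2\}$. We show that the two exponents play different roles. Assume bounded Hölder singular feature maps, a moment condition on the outputs, singular values $O(\ell^{-\alpha})$ with $\alpha>1$, and regularity $r\ge\frac12$. With $s=\min\{r,1\}$, the minimax rate in probability, in the worst case over such kernels and their input spaces, is

$$m^{-\frac{\alpha r}{2\alpha r+1}}+N^{-\frac{h_2}{2}}+\big(m^{\alpha}N^{h_1}\big)^{-\frac{s}{2\alpha s+2}} .$$

For kernel expansions centered at the observed bags, the optimal rate has the additional term $N^{-sh_1}$. Coefficient-based $\ell_2$-regularization attains this second rate for $r\le2$, and finitely many refits attain it for $r>2$. We deduce the exact order of the bag size needed to guarantee the one-stage rate. The lower bounds use secret sharing, on finite input spaces that depend on $m$ and $N$.

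**Keywords:** distribution regression; coefficient-based regularization; indefinite kernel; minimax lower bound; second-stage sample size

## 1. Introduction and main results

### 1.1. Introduction

In distribution regression the inputs are probability measures, and they are observed only through samples. Let $\mathcal X$ be a compact metric space. The first-stage sample consists of i.i.d. pairs $(x_i,y_i)$, $i\le m$, where $x_i$ is a probability measure on $\mathcal X$ and $y_i\in\mathbb R$. Given these pairs, bags $x_{i,1},\dots,x_{i,N}$ are drawn independently from the $x_i$. The learner sees $\hat D=\{(\{x_{i,j}\}_{j=1}^N,y_i)\}_{i=1}^m$.

Let $k$ be a characteristic Mercer kernel on $\mathcal X$, normalized so that $k(t,t)\le1$. The mean embeddings $\mu_x=\int k(\cdot,t)\,dx(t)$ form a compact set $X_\mu\subset\mathcal H_k$. Write $\mu_i=\mu_{x_i}$ and $\hat\mu_i=\frac1N\sum_jk(\cdot,x_{i,j})$. Let $\rho$ be the law of $(\mu_x,y)$, and let $\|\cdot\|_\rho$ be the $L^2$ norm of its marginal on $X_\mu$. The aim is to estimate $f_\rho(\mu_x)=\mathbb E[y\mid x]$ in this norm.

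For a continuous kernel $K$ on $X_\mu\times X_\mu$, a coefficient-based scheme returns an element of

$$\mathcal H_{K,\hat D}=\Big\{f_a=\sum_{i=1}^ma_iK(\cdot,\hat\mu_i):a\in\mathbb R^m\Big\}.$$

The $\ell_2$-regularized scheme chooses $a$ to minimize

$$\frac1m\sum_{i=1}^m\big(f_a(\hat\mu_i)-y_i\big)^2+\lambda m\|a\|_2^2. \tag{1.1}$$

Mao, Shi and Guo [2] analyzed (1.1) for bounded outputs, and Guo and Liu [1] for outputs satisfying a moment condition. Since $K$ need not be symmetric, both papers assume two Hölder exponents $h_1,h_2$. For $\frac12\le r\le2$ they obtain the one-stage rate $m^{-\alpha r/(2\alpha r+1)}$, up to the factor $(\log m)^{|h_1-h_2|}$, with

$$N=m^{\frac{\alpha}{2\alpha r+1}\cdot\frac{2r+3}{\min\{h_1,h_2\}}}\log m. \tag{1.2}$$

We determine how far (1.2) can be reduced. The target is $h_2$-Hölder whatever $h_1$ is, so one might expect a better algorithm to avoid $h_1$ altogether. We prove that no algorithm can.

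### 1.2. Assumptions and main results

**Assumption 1.** *For some $M\ge1$, $\mathbb E[|y|^l\mid x]\le l!M^l$ for all integers $l\ge2$.*

**Assumption 2.** *There are a separable Hilbert space $H$, a constant $\kappa\ge1$, and maps $\Phi,\Psi:X_\mu\to H$ bounded in norm by $\kappa$, such that*

$$K(\mu,\mu')=\langle\Phi(\mu),\Psi(\mu')\rangle,\qquad \mathbb E\,\Phi(\mu_x)\otimes\Phi(\mu_x)=\mathbb E\,\Psi(\mu_x)\otimes\Psi(\mu_x)=:T .$$

**Assumption 3.** *For some $r\ge\frac12$ and $R>0$, $f_\rho=\langle w,\Phi(\cdot)\rangle$ with $w=T^{r-1/2}g$ and $\|g\|\le R$.*

**Assumption 4.** *For some $\alpha>1$ and $c_\alpha>0$, the eigenvalues of $T$ satisfy $\sigma_\ell\le c_\alpha\ell^{-\alpha}$.*

**Assumption 5.** *For some $h_1,h_2\in(0,1]$, $L>0$ and all $\mu,\mu'\in X_\mu$,*

$$\|\Psi(\mu)-\Psi(\mu')\|\le L\|\mu-\mu'\|^{h_1},\qquad\|\Phi(\mu)-\Phi(\mu')\|\le L\|\mu-\mu'\|^{h_2}.$$

These are the assumptions of [1, Corollary 1] in feature notation. Given the singular expansion $K(\mu,\mu')=\sum_\ell\sigma_\ell\phi_\ell(\mu)\psi_\ell(\mu')$ used there, take $\Phi=(\sqrt{\sigma_\ell}\phi_\ell)_\ell$ and $\Psi=(\sqrt{\sigma_\ell}\psi_\ell)_\ell$. The kernel $K_0$ of [1] is then $\langle\Phi(\cdot),\Phi(\cdot)\rangle$, and Assumption 3 reads $f_\rho=L_{K_0}^rg_\rho$. In all our examples $\Phi$ and $\Psi$ have exactly this form.

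Fix $M,\kappa,r,R,\alpha,c_\alpha,h_1,h_2,L$, and call $(\mathcal X,k,K,\rho)$ *admissible* if Assumptions 1–5 hold. All constants $c,C,C_0,C_1,\dots$ are positive and depend only on these parameters. An estimator may know the parameters and $\mathcal X,k,K$. It is not given $\rho$, or the maps $\Phi,\Psi$, which depend on $\rho$.

Put $s=\min\{r,1\}$ and

$$\mathcal R=\max\Big\{m^{-\frac{\alpha r}{2\alpha r+1}},\ N^{-\frac{h_2}2},\ \big(m^\alpha N^{h_1}\big)^{-\frac s{2\alpha s+2}}\Big\},\qquad\mathcal R^\sharp=\max\{\mathcal R,\ N^{-sh_1}\}.$$

We call the third term of $\mathcal R$ the *mixed term*.

**Theorem 1.** *Let $m,N\ge1$.*

*(i) There are a finite set $\mathcal X$, kernels $k,K$, and a finite family of laws $\rho$ with $y\in\{-1,1\}$, all admissible, with the following property. For every estimator $\hat f$, some law in the family satisfies*

$$\mathbb P\big(\|\hat f-f_\rho\|_\rho\ge c\,\mathcal R\big)\ge\tfrac17 .$$

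*(ii) For estimators with values in $\mathcal H_{K,\hat D}$, the same statement holds with $\mathcal R^\sharp$ in place of $\mathcal R$.*

Part (ii) covers every loss, coefficient penalty and tuning rule. To match it, let $f^{(0)}=0$, and let $f^{(j)}-f^{(j-1)}$ be the output of (1.1) for the labels $y_i-f^{(j-1)}(\hat\mu_i)$. Set $f_{\hat D}=f^{(J)}$ with $J=\lceil r/2\rceil$. For $r\le2$ this is algorithm (1.1) itself.

**Theorem 2.** *Let $\eta\in(0,1)$, $N\ge1$ and $m^{1/(2\alpha r+1)}\ge\log(2m/\eta)$. With $C_0=\max\{2176\kappa^2,144L^2\}$, choose*

$$\sqrt\lambda=C_0\min\big\{(\mathcal R^\sharp)^{1/r},\ N^{h_1}(\mathcal R^\sharp)^{2/s}\big\}.$$

*For every admissible problem, with confidence $1-\eta$,*

$$\|f_{\hat D}-f_\rho\|_\rho\le C\log(2/\eta)\,\mathcal R^\sharp .$$

When $\mathcal R^\sharp>\mathcal R$, the gap can be closed by letting the centers move away from the observed embeddings.

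**Theorem 3.** *Suppose $\mathcal R<N^{-sh_1}$. For every admissible problem, the estimator $\tilde f$ defined in Section 3 satisfies $\|\tilde f-f_\rho\|_\rho\le C\mathcal R$ with confidence $1-C/m$.*

Thus $\mathcal R$ is the worst-case minimax rate, and $\mathcal R^\sharp$ is the best rate of coefficient-based schemes.

**Corollary 1.** *Let*

$$\zeta=\frac{\alpha}{2\alpha r+1}\max\Big\{\frac{2r}{h_2},\ \frac{\max\{1,2r-1\}}{h_1}\Big\}.$$

*If $N\ge m^\zeta$, the bound of Theorem 2 is $C\log(2/\eta)\,m^{-\alpha r/(2\alpha r+1)}$. If $N=o(m^\zeta)$, no estimator attains this rate uniformly over admissible problems.*

**Corollary 2.** *Coefficient-based schemes attain the worst-case minimax rate for all large $m$ and all $N$ if and only if $2\min\{r,1\}h_1\ge h_2$. Otherwise they lose a power of $m$ when $N$ is a sufficiently small power of $m$.*

### 1.3. Related work and discussions

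Szabó et al. [3] gave a sufficient bag size for kernel ridge regression, and Fang, Guo and Zhou [4] removed its logarithmic factor. Dong and Sun [5] treated (1.1) with Mercer kernels. Bachoc et al. [6] improved the second-stage analysis under a near-unbiasedness condition on the embedding, which we do not assume. The closest results are [1,2]. They rest on the treatment of indefinite kernels by Wu [9] and by Guo and Shi [8]. In [1–4], optimality refers to the one-stage lower bound of Caponnetto and De Vito [7], which does not involve $N$.

**Table 1.** Bag sizes $N=m^{\alpha\nu/(2\alpha r+1)}$ that give the one-stage rate. Here $h=\min\{h_1,h_2\}$, and logarithms are omitted in the first two rows.

| Source | Kernel | Range of $r$ | $\nu$ | Necessity proved |
|---|---|---|---|---|
| [3] | Mercer | $(\frac12,1]$ | $(2r+1)/h$ | No |
| [1,2] | Indefinite | $[\frac12,2]$ | $(2r+3)/h$ | No |
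| Corollary 1 | Indefinite | $[\frac12,\infty)$ | $\max\{2r/h_2,\ \max\{1,2r-1\}/h_1\}$ | Yes |

For example, let $\alpha=2$ and $r=1$. For both $(h_1,h_2)=(\frac14,1)$ and $(1,\frac14)$, formula (1.2) asks for $m^8\log m$ points per bag. The exact orders are $m^{8/5}$ and $m^{16/5}$, respectively.

When $h_1\ge h_2$, both rates reduce to the one-stage rate plus the plug-in error $N^{-h_2/2}$. Our main contribution is the opposite case, where two further effects appear. First, the regularity condition describes $f_\rho$ through the distribution of the centers, and bags cannot fully reveal this distribution. The missing part must be learned from the labels, which produces the mixed term. Second, $\mathcal H_{K,\hat D}$ may fail to contain that part, which produces $N^{-sh_1}$.

Our examples use Shamir's secret sharing [10] and Assouad's method [13]. Refitting residuals is the usual iterated Tikhonov device [15]. Least squares over an empirical net is also classical; see [14].

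The results have three limitations. The spaces and kernels in Theorem 1 depend on $m$ and $N$, so a particular kernel may allow smaller bags. We make no claim that $\tilde f$ is efficiently computable. The range $r<\frac12$ is not treated.

Section 2 collects the tools and the error decomposition. Section 3 gives the upper and lower estimates, and Section 4 proves the main results.

## 2. Preliminary results and error decomposition

Put $W=R\kappa^{2r-1}$ and $D_\tau=T+\tau I$. Since $\|T\|\le\kappa^2$, Assumptions 3 and 4 give

$$\|w\|\le W,\qquad\|D_\tau^{-1/2}w\|\le W\tau^{s-1},\qquad\operatorname{Tr}(D_\tau^{-1}T)\le C\tau^{-1/\alpha}. \tag{2.1}$$

For $\delta>0$ we have the following equivalences, in which the equality cases also correspond:

$$\begin{aligned}\delta\ge m^{-\frac{\alpha r}{2\alpha r+1}}&\iff(m\delta^2)^{-\alpha}\le\delta^{1/r},\\ \delta\ge(m^\alpha N^{h_1})^{-\frac s{2\alpha s+2}}&\iff(m\delta^2)^{-\alpha}\le N^{h_1}\delta^{2/s}.\end{aligned} \tag{2.2}$$

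Given $x_i$, the vector $\hat\mu_i-\mu_i$ is an average of $N$ independent centered vectors of norm at most $2$ and variance at most $1$. Hence

$$\mathbb E\|\hat\mu_i-\mu_i\|^2\le N^{-1},\qquad\mathbb E\|\hat\mu_i-\mu_i\|^4\le48N^{-2}. \tag{2.3}$$

We quote three inequalities. In (a) and (b), the $Y_i$ are i.i.d. in a separable Hilbert space.

**Lemma 2.1.** *(a) [11, Lemma 1 and the remark following it] If $\|Y_1\|\le b$ and $\|\mathbb EY_1\otimes Y_1\|\le1$, then for $t>0$,*

$$\mathbb P\Big(\Big\|\frac1m\sum_iY_i\otimes Y_i-\mathbb EY_1\otimes Y_1\Big\|\ge t\Big)\le4m^2e^{-mt^2/(16b^2+8b^2t)}.$$

*(b) [7, Proposition 2] If $\mathbb E\|Y_1-\mathbb EY_1\|^l\le\frac12l!\,v^2b^{l-2}$ for all $l\ge2$, then with confidence $1-\eta$,*

$$\Big\|\frac1m\sum_iY_i-\mathbb EY_1\Big\|\le2\Big(\frac bm+\frac v{\sqrt m}\Big)\log\frac2\eta .$$

*(c) [12, Theorem 11.2] Let $\mathcal G$ be a class of functions bounded by $b$, and let $\|f\|_m^2=\frac1m\sum_if(\mu_i)^2$. Let $\mathcal N_{2m}(t)$ be the covering number of $\mathcal G$ at radius $t$ in the empirical $L^2$ norm of $2m$ i.i.d. inputs. Then*

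$$\mathbb P\big(\exists f\in\mathcal G:\|f\|_\rho>2\|f\|_m+t\big)\le3\,\mathbb E\mathcal N_{2m}(\sqrt2\,t/24)\,e^{-mt^2/(288b^2)}.$$

Write $\hat\Phi_i=\Phi(\hat\mu_i)$, $\hat\Psi_i=\Psi(\hat\mu_i)$, and

$$A=\frac1m\sum_i\hat\Phi_i\otimes\hat\Phi_i,\qquad B=\frac1m\sum_i\hat\Psi_i\otimes\hat\Psi_i .$$

Let $A^0,B^0$ be the same operators formed with the exact embeddings $\mu_i$.

**Lemma 2.2.** *Let $\tau\ge144L^2\max\{N^{-h_1},N^{-h_2}\}$ and $D=D_\tau$. For every $u\in H$ and every square integrable scalar random variable $\gamma$,*

$$\|D^{-1/2}\mathbb E[\gamma\hat\Phi_1]\|\le2(\mathbb E\gamma^2)^{1/2}, \tag{2.4}$$

$$\begin{aligned}\|D^{-1/2}(\mathbb EA-T)u\|&\le3LN^{-h_2/2}\tau^{-1/2}\|D^{1/2}u\|,\\ \|D^{-1/2}(\mathbb EB-T)u\|&\le3LN^{-h_1/2}\tau^{-1/2}\|D^{1/2}u\|.\end{aligned} \tag{2.5}$$

*With confidence $1-8m^2e^{-m\tau/(544\kappa^2)}$,*

$$\|D^{-1/2}(A-T)D^{-1/2}\|\le\tfrac12,\qquad\|D^{-1/2}(B-T)D^{-1/2}\|\le\tfrac12. \tag{2.6}$$

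*For $A^0,B^0$ the last assertion holds for every $\tau>0$.*

*Proof.* Let $\Delta=\hat\Phi_1-\Phi(\mu_1)$. By (2.3) and Jensen's inequality, $\mathbb E\|\Delta\|^2\le L^2N^{-h_2}\le\tau/144$. So $\langle u,D^{-1/2}\hat\Phi_1\rangle$ has $L^2$ norm at most $\frac{13}{12}\|u\|$, and Cauchy–Schwarz gives (2.4). Next,

$$(\mathbb EA-T)u=\mathbb E[\langle u,\Delta\rangle\hat\Phi_1]+\mathbb E[\langle u,\Phi(\mu_1)\rangle\Delta].$$

After applying $D^{-1/2}$, the two terms have norms at most $2LN^{-h_2/2}\|u\|$ and $LN^{-h_2/2}\tau^{-1/2}\|T^{1/2}u\|$. This proves (2.5) for $A$. In particular, $\|D^{-1/2}(\mathbb EA-T)D^{-1/2}\|\le\frac14$.

Lemma 2.1(a) with $Y_i=D^{-1/2}\hat\Phi_i/\sqrt2$ and $t=\frac18$ now gives (2.6) for $A$. The proof for $B$ is the same. For $A^0,B^0$ take $\Delta=0$. □

**Lemma 2.3.** *Let $Y_1,\dots,Y_j$ be bounded i.i.d. vectors in $H$, and let $\lambda_\ell$ be the eigenvalues of $\mathbb EY_1\otimes Y_1$. Let $\mathcal M_j$ be the largest number of points of the unit ball that are pairwise more than $4\delta$ apart in the seminorm $(\frac1j\sum_i\langle\cdot,Y_i\rangle^2)^{1/2}$. Then*

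$$\mathbb E\mathcal M_j\le\prod_\ell(1+\lambda_\ell/\delta^2).$$

*Proof.* Let $\Gamma$ be the Gram matrix of the $Y_i$. In this seminorm the unit ball is an ellipsoid whose squared semi-axes $b_\ell^2$ are the eigenvalues of $\Gamma/j$. Project onto the axes with $b_\ell>\delta$. The points remain more than $2\delta$ apart, and the $\delta$-balls around them lie in twice the projected ellipsoid. Comparing volumes gives

$$\mathcal M_j\le\prod_{b_\ell>\delta}\frac{2b_\ell}\delta\le\det\Big(I+\frac{\Gamma}{j\delta^2}\Big).$$

By the Cauchy–Binet formula and independence, a principal minor of $\Gamma$ of order $l$ has expectation $l!\sum_{\ell_1<\dots<\ell_l}\lambda_{\ell_1}\cdots\lambda_{\ell_l}$. Expand the determinant in principal minors and use $\binom jl\,l!\le j^l$. □

We now decompose the error of $f_{\hat D}$. Put $\tau=\sqrt\lambda$, $D=D_\tau$, and

$$e_j=\big(\tau^2(T^2+\tau^2I)^{-1}\big)^jw,\qquad w_j=w-e_j,\qquad v_j=Te_j/\tau,$$

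$$Z_j=\frac1m\sum_i\big(y_i-\langle w_j,\hat\Phi_i\rangle\big)\hat\Phi_i-Te_j,\qquad Z_j'=(T-B)v_j .$$

The bags enter $Z_j$ only through $\Phi$, and $Z'_j$ only through $\Psi$. This separates the two exponents.

**Proposition 2.1.** *On the event (2.6),*

$$\|f_{\hat D}-f_\rho\|_\rho\le R\tau^r+5^J\sum_{j=1}^J\big(\|D^{-1/2}Z_j\|+\|D^{-1/2}Z_j'\|\big).$$

*Proof.* Write $f^{(j)}=\langle\hat w_j,\Phi\rangle$, where $\hat w_0=0$ and $\hat w_j-\hat w_{j-1}=\sum_ia_i\hat\Psi_i$ for the $j$th minimizer $a$. Put $\hat v_j=\tau^{-1}(\frac1m\sum_iy_i\hat\Phi_i-A\hat w_j)$. The first-order condition in (1.1) is $\tau ma_i=\langle\hat v_j,\hat\Psi_i\rangle$. Hence $\tau(\hat w_j-\hat w_{j-1})=B\hat v_j$, while the definitions give $\tau(w_j-w_{j-1})=Tv_j$.

The differences $\tilde w_j=\hat w_j-w_j$ and $\tilde v_j=\hat v_j-v_j$ therefore satisfy

$$A\tilde w_j+\tau\tilde v_j=Z_j,\qquad-\tau\tilde w_j+B\tilde v_j=Z'_j-\tau\tilde w_{j-1}. \tag{2.7}$$

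For $p,q\in H$, the cross terms cancel in the sum below. Since $T^2+\tau^2I\succeq D^2/2$,

$$\|D^{-1}(Tp+\tau q)\|^2+\|D^{-1}(Tq-\tau p)\|^2\ge\tfrac12(\|p\|^2+\|q\|^2).$$

Multiply (2.7) by $D^{-1/2}$ and take $(p,q)=(D^{1/2}\tilde w_j,D^{1/2}\tilde v_j)$. By (2.6), the pair of left sides has norm at least $(2^{-1/2}-\frac12)\|(p,q)\|\ge\frac15\|(p,q)\|$. Thus

$$\|D^{1/2}\tilde w_j\|\le5\big(\|D^{-1/2}Z_j\|+\|D^{-1/2}Z'_j\|+\|D^{1/2}\tilde w_{j-1}\|\big).$$

Iterate from $\tilde w_0=0$. Finally, $\|f_{\hat D}-f_\rho\|_\rho\le\|T^{1/2}\tilde w_J\|+\|T^{1/2}e_J\|$, and $\|T^{1/2}e_J\|\le R\tau^r$ because $2J\ge r$. □

The lower bounds share one input model. Fix $d\ge1$ and a prime $q>2N$. Let

$$\mathcal X=\{\pm1,\dots,\pm d\}\cup\mathcal S,\qquad\mathcal S=\{1,\dots,2N\}\times\mathbb F_q,\qquad k(t,t')=\mathbf 1_{t=t'}.$$

Then $X_\mu$ is the probability simplex with its Euclidean distance. For a polynomial $p$ over $\mathbb F_q$ of degree at most $N$ and $j\in\{\pm1,\dots,\pm d\}$, put

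$$u_p=\frac1{4N}\sum_{i=1}^{2N}\delta_{(i,p(i))},\qquad x_{j,p}=\tfrac12\delta_j+u_p .$$

An *input with secret* $\omega\in\mathbb F_q$ is $x_{j,p}$, where the *cell* $j$ is uniform and, independently, $p$ is uniform subject to $p(0)=\omega$.

**Lemma 2.4.** *(a) Given the cell, the law of a bag of size $N$ does not depend on the secret.*

*(b) Let $h\in(0,1]$ and $\epsilon=\frac12(6\sqrt N)^{-h}$. For any Euclidean vectors $(\vartheta_\omega)_{\omega\in\mathbb F_q}$ of norm at most $1$, there is a map $\Theta$ on $X_\mu$ with*

$$\|\Theta\|\le\epsilon,\qquad\|\Theta(\mu)-\Theta(\mu')\|\le\|\mu-\mu'\|^h,\qquad\Theta(x_{j,p})=\epsilon\vartheta_{p(0)}.$$

*It vanishes at every empirical measure of $N$ points.*

*Proof.* (a) Condition on which draws fall in $\mathcal S$ and on their first coordinates. These data are independent of $(j,p)$ and involve at most $N$ distinct nonzero elements of $\mathbb F_q$. By Lagrange interpolation, the values of $p$ at these elements are independent and uniform given $p(0)$.

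(b) Put $\varrho=1/(6\sqrt N)$. Distinct polynomials agree at no more than $N$ points, so $\|u_p-u_{p'}\|\ge(8N)^{-1/2}>2\varrho$. Define

$$\Theta(\mu)=\frac12\sum_p\vartheta_{p(0)}\big(\varrho-\|\mu|_{\mathcal S}-u_p\|\big)_+^h .$$

At each point at most one summand is nonzero. Each summand is $h$-Hölder with constant $1$, and at most two contribute to a difference. This gives the three displayed properties. An empirical measure of $N$ points misses at least $N$ atoms of each $u_p$. Its restriction to $\mathcal S$ is therefore at distance at least $1/(4\sqrt N)>\varrho$ from $u_p$. □

Define $z:X_\mu\to\mathbb R^d$ and $\varphi$ by

$$z_j(\mu)=(4\mu(j)-1)_+-(4\mu(-j)-1)_+,\qquad\varphi=\sqrt d\,z .$$

At most three points have mass above $\frac14$, so

$$\|z(\mu)\|_1\le3,\qquad\|z(\mu)-z(\mu')\|_1\le4\sqrt6\,\|\mu-\mu'\|. \tag{2.8}$$

At $x_{\pm j,p}$, the vector $z$ is $\pm$ the $j$th unit vector. Hence $\mathbb E\varphi=0$ and $\mathbb E\varphi\varphi^{\mathsf T}=I$ for every secret. Since $X_\mu$ has diameter $\sqrt2$, Lipschitz maps on it are Hölder of every order in $(0,1]$.

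**Lemma 2.5.** *Let $K(\mu,\mu')=\langle F(\mu),G(\mu')\rangle$ in a finite-dimensional space. Suppose $\mathbb EFF^{\mathsf T}=I$ and $\mathbb EGG^{\mathsf T}=T^2$ with $T\succ0$. Suppose also that $\Phi=T^{1/2}F$ and $\Psi=T^{-1/2}G$ satisfy the bounds in Assumptions 2, 4 and 5 with a constant $C$ in place of $\kappa,c_\alpha,L$.*

*Then there are $c_0,c_1>0$ with the following property. If $f=\langle T^rg,F\rangle$ and $\|g\|\le c_1$, then $\|f\|_\infty\le\frac12$, and the problem with kernel $c_0K$ and labels $\pm1$ of conditional mean $f$ is admissible.*

*Proof.* Both $\Phi$ and $\Psi$ have second moment $T$, and $f=\langle T^{r-1/2}g,\Phi\rangle$. In an eigenbasis of $T$ they are the singular feature maps of $K$. Replacing $K$ by $c_0K$ multiplies $\Phi,\Psi$ by $\sqrt{c_0}$, $T$ by $c_0$, and $g$ by $c_0^{-r}$. Choose $c_0$ small, and then $c_1$ small. □

We will also use the matrix

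$$Q_\beta=\begin{pmatrix}1&\beta/2\\ \beta/2&\beta^2/2\end{pmatrix},\qquad0<\beta\le1. \tag{2.9}$$

Its larger eigenvalue $\Lambda$ lies in $[1,1+\beta^2/2]$. The corresponding eigenvector is $(1,\beta')$, where $\beta'=\beta/(2\Lambda-\beta^2)\in[\beta/2,\beta]$. The other eigenvalue is $\beta^2/(4\Lambda)\ge\beta^2/9$.

## 3. Error analysis

We begin with the coefficient-based estimator.

**Proposition 3.1.** *Let $\tau=\sqrt\lambda$ satisfy*

$$C_0\max\{N^{-h_1},N^{-h_2},m^{-1}\log(2m/\eta)\}\le\tau\le C_0.$$

*For an admissible problem, with confidence $1-\eta$,*

$$\|f_{\hat D}-f_\rho\|_\rho\le C\Big(\tau^r+N^{-h_2/2}+N^{-h_1/2}\tau^{s-1/2}+\frac{\tau^{-1/(2\alpha)}}{\sqrt m}\log\frac2\eta\Big).$$

*Proof.* The event (2.6) fails with probability at most $8m^2(\eta/2m)^4\le\eta/2$. We bound the terms in Proposition 2.1.

For $j\ge1$, the vectors $e_j$ and $v_j$ are obtained from $w$ by spectral multipliers bounded by $2\tau/(t+\tau)$. By (2.1),

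$$\|D^{1/2}e_j\|\le2W\sqrt\tau,\qquad\|D^{1/2}v_j\|\le2W\tau^s .$$

The bag and the label are independent given $x_1$, so

$$\mathbb EZ_j=\mathbb E\big[\langle w,\Phi(\mu_1)-\hat\Phi_1\rangle\hat\Phi_1\big]+(\mathbb EA-T)e_j .$$

Now (2.4) and (2.5) give

$$\|D^{-1/2}\mathbb EZ_j\|\le8LWN^{-h_2/2},\qquad\|D^{-1/2}\mathbb EZ'_j\|\le6LWN^{-h_1/2}\tau^{s-1/2}.$$

Up to deterministic vectors, $D^{-1/2}Z_j$ and $D^{-1/2}Z_j'$ are averages of i.i.d. vectors of the form $Y_i=\gamma_iD^{-1/2}\hat\Phi_i$ or $Y_i=\gamma_iD^{-1/2}\hat\Psi_i$. Here $|\gamma_i|\le|y_i|+\kappa W$, since $\|w_j\|,\|v_j\|\le W$.

Both $D^{-1/2}\hat\Phi_i$ and $D^{-1/2}\hat\Psi_i$ have norm at most $\kappa/\sqrt\tau$. Their second moments are at most $2\operatorname{Tr}(D^{-1}T)+1\le C\tau^{-1/\alpha}$. Assumption 1 therefore gives

$$\mathbb E\|Y_1-\mathbb EY_1\|^l\le l!\,C^l\tau^{-(l-2)/2}\tau^{-1/\alpha}.$$

Apply Lemma 2.1(b) to the $2J$ averages, each with failure probability $\eta/(4J)$. Since $m\tau\ge1$ and $\tau\le C_0$, we have $(m\sqrt\tau)^{-1}\le Cm^{-1/2}\tau^{-1/(2\alpha)}$. The claim follows. □

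Next we define the estimator of Theorem 3. Suppose $\delta:=\mathcal R<N^{-sh_1}$, and put $S=\delta^{1/s}$ and $n=m\delta^2$. By (2.2),

$$S\le N^{-h_1},\qquad N^{-h_1}S^{-2}\le n^\alpha,\qquad S^{-1}\le n^\alpha,\qquad mS\ge n\ge m^{\frac1{2\alpha r+1}}. \tag{3.1}$$

The third inequality follows from the first two.

Let $\mathcal F$ consist of all $f=\frac1m\sum_ia_iK(\cdot,\nu_i)$, with $a_i\in\mathbb R$ and $\nu_i\in X_\mu$, such that

$$\frac1m\sum_ia_i^2\le\frac{2W^2\delta^2}{S^2},\qquad\frac1m\sum_i\|\nu_i-\hat\mu_i\|^2\le\frac2N,$$

$$\|f\|_\infty\le\kappa W,\qquad|f(\mu)-f(\mu')|\le LW\|\mu-\mu'\|^{h_2}\quad\text{on }X_\mu .$$

Write $\|f\|_{\hat m}^2=\frac1m\sum_if(\hat\mu_i)^2$ and $C_1=4+3LW$. Using only the bags, choose a maximal set $\mathcal F_0\subset\mathcal F$ whose elements are more than $C_1\delta$ apart in $\|\cdot\|_{\hat m}$. This set is finite and nonempty. Define

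$$\tilde f\in\arg\min_{f\in\mathcal F_0}\sum_i\big(f(\hat\mu_i)-y_i\big)^2 .$$

The feasible parameters form a compact set with closed graph in the bags, so farthest-point selection makes these choices measurable.

**Proposition 3.2.** *In this setting there is a deterministic convex symmetric class $\mathcal G$, bounded by $\kappa W$, with the following properties.*

*(a) For any number of i.i.d. exact inputs, the empirical $4\delta$-packing number of $\mathcal G$ has expectation at most $e^{C_2n}$.*

*(b) On an event $E$ of probability at least $1-C/m$, determined by the $x_i$ and the bags, we have $\frac1m\sum_i\|\mu_i-\hat\mu_i\|^2\le2/N$ and $\mathcal F\subset\mathcal G$. On $E$, some $f^*\in\mathcal F$, also determined by the $x_i$ and the bags, satisfies*

$$\max\{\|f^*-f_\rho\|_\rho,\|f^*-f_\rho\|_m\}\le3W\delta .$$

*Proof.* Let $E$ be the event that $\frac1m\sum_i\|\mu_i-\hat\mu_i\|^2\le2/N$ and that both $A^0+SI$ and $B^0+SI$ lie between $\frac12D_S$ and $\frac32D_S$. By (2.3), Chebyshev's inequality, Lemma 2.2 and (3.1), $\mathbb P(E)\ge1-C/m$. We work on $E$.

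Let $v=(B^0+SI)^{-1}w$ and

$$f^*=\langle B^0v,\Phi\rangle=\frac1m\sum_i\langle v,\Psi(\mu_i)\rangle K(\cdot,\mu_i).$$

By (2.1), its coefficients have mean square

$$\langle B^0v,v\rangle\le\|(B^0+SI)^{-1/2}w\|^2\le2W^2\delta^2/S^2 .$$

Also $\|B^0v\|\le W$, which gives the supremum and Hölder constraints. Thus $f^*\in\mathcal F$. Moreover, $w-B^0v=Sv$ and $\|D_S^{1/2}Sv\|\le2W\delta$. This gives both approximation bounds.

Any $f\in\mathcal F$ equals $\langle u,\Phi\rangle$ with $u=\frac1m\sum_ia_i\Psi(\nu_i)$ and $\frac1m\sum_i\|\nu_i-\mu_i\|^2\le8/N$. For $p\in H$, Cauchy–Schwarz, Assumption 5 and $S\le N^{-h_1}$ yield

$$|\langle u,p\rangle|\le\frac{\sqrt2W\delta}S\Big(\langle B^0p,p\rangle^{1/2}+L(8/N)^{h_1/2}\|p\|\Big)\le\|Vp\|,$$

where $V=C\delta S^{-1}(T+N^{-h_1}I)^{1/2}$. Thus $\|V^{-1}u\|\le1$, and $\mathcal F$ is contained in

$$\mathcal G=\{f=\langle p,V\Phi\rangle:\|p\|\le1,\ \|f\|_\infty\le\kappa W\}.$$

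By (3.1), the eigenvalues $\lambda_\ell$ of $VTV$ satisfy

$$\lambda_\ell/\delta^2\le CS^{-2}\sigma_\ell(\sigma_\ell+N^{-h_1})\le C\big((n/\ell)^{2\alpha}+(n/\ell)^\alpha\big).$$

Consequently

$$\sum_\ell\log(1+\lambda_\ell/\delta^2)\le n\int_0^\infty\log\big(1+C(t^{-2\alpha}+t^{-\alpha})\big)\,dt=C_2n .$$

The integral is finite because $\alpha>1$. Lemma 2.3 proves (a). □

We turn to the lower estimates. Each uses the input model of Section 2, with the kernel rescaled as in Lemma 2.5.

**Proposition 3.3.** *Theorem 1(i) holds with $\mathcal R$ replaced by*

$$\delta=\max\Big\{m^{-\frac{\alpha r}{2\alpha r+1}},\ (m^\alpha N^{h_1})^{-\frac s{2\alpha s+2}}\Big\}.$$

*Proof. Construction.* Put $n=\lceil m\delta^2\rceil$, $d=2n$ and $\tau=d^{-\alpha}$. Since $m\delta^2\ge1$, we have $\tau\ge4^{-\alpha}(m\delta^2)^{-\alpha}$.

Let $\theta$ range over the $2^n$ vectors of $\mathbb R^d$ whose first $n$ coordinates are $\pm n^{-1/2}$ and whose last $n$ are zero. Let $\theta^0$ have its first $n$ coordinates zero and its last $n$ equal to $n^{-1/2}$.

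Take a prime $q>\max\{2N,2^n\}$, and label the vectors $\theta$ by distinct nonzero secrets $\omega_\theta$. Apply Lemma 2.4(b) with $h=h_1$, $\vartheta_{\omega_\theta}=\theta$, and all other $\vartheta_\omega=0$. Put $\beta=\epsilon\sqrt\tau$. By (2.2),

$$\delta\le C\beta^s\ \text{ if $\delta$ equals the mixed term},\qquad\delta\le C\tau^r\ \text{ otherwise}. \tag{3.2}$$

Set $\iota=1$ if $\delta$ equals the mixed term and $r>1$, and $\iota=0$ otherwise. Define

$$K(\mu,\mu')=\langle\varphi(\mu),G(\mu')\rangle,\qquad G=\iota\theta^0+\tau\varphi+\sqrt\tau\,\Theta .$$

This kernel does not depend on $\theta$. Under $\rho_\theta$, each input has secret $0$ or $\omega_\theta$, with probability $\frac12$ each.

*Admissibility.* The vector $\varphi$ is centered and independent of the secret. Hence

$$T^2:=\mathbb EGG^{\mathsf T}=\tau^2I+Q,$$

where $Q$ is supported on the plane with orthonormal basis $(\theta^0,\theta)$. In that basis, $Q=\operatorname{diag}(0,\beta^2/2)$ if $\iota=0$, and $Q=Q_\beta$ if $\iota=1$. If $\Pi$ is the projection onto this plane, then

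$$\tau I\preceq T\preceq\tau I+2\Pi .$$

It follows that $\sigma_\ell\le3\cdot2^\alpha\ell^{-\alpha}$. For every $z'\in\mathbb R^d$,

$$\|T^{1/2}\sqrt d\,z'\|^2\le\tau d\|z'\|^2+2d\big(\langle\theta^0,z'\rangle^2+\langle\theta,z'\rangle^2\big)\le5\|z'\|_1^2 .$$

By (2.8), $\Phi=T^{1/2}\varphi$ is bounded and Lipschitz with absolute constants. Next,

$$\Psi=\iota T^{-1/2}\theta^0+\sqrt\tau\,T^{-1/2}\big(\sqrt{\tau d}\,z+\Theta\big).$$

The second term is bounded and $h_1$-Hölder with absolute constants, because $\|\sqrt\tau\,T^{-1/2}\|\le1$ and $\tau d\le1$. If $\iota=1$, then $u=\theta^0+\beta'\theta$ is an eigenvector of $T$ with eigenvalue at least $1$. So

$$\|T^{-1/2}\theta^0\|\le\|u\|+\beta'/\sqrt\tau\le3 .$$

Thus Lemma 2.5 applies.

Let $\gamma=c\delta$, and take the target

$$f_\theta=\gamma\langle\theta,\varphi\rangle+\iota\,\frac\gamma{\beta'}\langle\theta^0,\varphi\rangle=\langle T^rg,\varphi\rangle .$$

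If $\iota=0$, then $\|g\|=\gamma(\tau^2+\beta^2/2)^{-r/2}$. If $\iota=1$, then $\|g\|\le\gamma\|u\|/\beta'\le3\gamma/\beta$. In both cases (3.2) gives $\|g\|\le Cc$. For a small $c\le\frac14$, all the problems are admissible and $|f_\theta|\le\frac12$.

*Information.* On the support of $\rho_\theta$, the target depends only on the cell. By Lemma 2.4(a), the bags can be simulated from the cells without knowing $\theta$. It therefore suffices to consider observing the $m$ pairs (cell, label).

Changing one sign of $\theta$ changes the mean label by $2\sqrt2\gamma$, on cells of total probability $1/(2n)$. Two $\pm1$ variables with means $a,b\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(a-b)^2$. Neighboring experiments thus have divergence at most $16m\gamma^2/(3n)\le\frac13$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

*Loss.* For $1\le j\le n$, let $\bar f_j$ be the average of $\hat f(x_{j,p})$ over the polynomials with $p(0)=0$. This statistic does not involve $\theta$. Let $U$ count the indices at which the sign of $\bar f_j$ differs from that of $\theta_j$. Keeping only inputs with secret $0$ and using Jensen's inequality,

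$$\|\hat f-f_\theta\|_{\rho_\theta}^2\ge\frac1{8n}\sum_{j\le n}\big(\bar f_j-\sqrt2\gamma\operatorname{sign}\theta_j\big)^2\ge\frac{\gamma^2U}{4n}.$$

For uniform $\theta$, the total variation bound shows that each sign is wrong with probability at least $\frac14$. Hence $\mathbb EU\ge n/4$ for some $\theta$. Since $U\le n$, this gives $\mathbb P(U\ge n/8)\ge\frac17$. On that event the error is at least $\gamma/\sqrt{32}$. □

**Proposition 3.4.** *Theorem 1(i) holds with $\mathcal R$ replaced by $N^{-h_2/2}$.*

*Proof.* Take $d=1$. Let $\Theta$ be the scalar map of Lemma 2.4(b) with $h=h_2$, $\vartheta_1=1$ and all other $\vartheta_\omega=0$. Put $K(\mu,\mu')=1+\Theta(\mu)$. For any marginal, Lemma 2.5 applies with

$$T=\|1+\Theta\|_\rho\in[1,\tfrac32],\qquad F=(1+\Theta)/T,\qquad G=T .$$

Under the first law, the secret is $0$ and the target is $c(1+\epsilon/2)(1+\Theta)$. Under the second, the secret is uniform on $\{0,1\}$ and the target is $c(1+\Theta)$. Both are admissible for small $c$.

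In both cases the mean label depends only on the secret. By Lemma 2.4(a), the bag is independent of the label and has the same law in both cases. The label is $\pm1$ with mean $c(1+\epsilon/2)$ in both. So the two laws of $\hat D$ coincide.

Each marginal dominates one half of the law of an input with secret $0$. On such inputs the targets differ by $c\epsilon/2$. By the triangle inequality, under one of the two laws the error is at least $c\epsilon/(4\sqrt2)$ with probability at least $\frac12$. □

**Proposition 3.5.** *For each $N$ there is an admissible problem, with finite $\mathcal X$ and labels $\pm1$, such that for every $m$ and every sample,*

$$\inf_{f\in\mathcal H_{K,\hat D}}\|f-f_\rho\|_\rho\ge cN^{-sh_1}.$$

*Proof.* Take $d=1$ and the scalar map $\Theta$ of the preceding proof, now with $h=h_1$. Let the secret be uniform on $\{0,1\}$, and put

$$K(\mu,\mu')=1+\epsilon\,\varphi(\mu)\Theta(\mu'),\qquad F=(1,\varphi),\qquad G=(1,\epsilon\Theta).$$

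Then $T^2=Q_\beta$ with $\beta=\epsilon^2$. The eigenvalues of $T$ satisfy $1\le\sigma_1\le2$ and $\sigma_2\ge\beta/3$. The map $\Phi=T^{1/2}F$ is bounded and Lipschitz. Since $\|T^{-1/2}\|\le\sqrt3/\epsilon$, the map

$$\Psi=T^{-1/2}(1,\beta')+(\epsilon\Theta-\beta')\,T^{-1/2}(0,1)$$

is bounded and $h_1$-Hölder with absolute constants. So Lemma 2.5 applies.

If $r\ge1$, take $g=c(1,\beta')$, which gives $f_\rho=c\sigma_1^r(1+\beta'\varphi)$. If $r<1$, take $g=c(-\beta',1)$, which gives $f_\rho=c\sigma_2^r(\varphi-\beta')$. In either case $f_\rho$ is at distance at least $c(\epsilon^2/3)^s$ from the constants. But $\Theta(\hat\mu_i)=0$ for all $i$, so $\mathcal H_{K,\hat D}$ contains only constants. □

## 4. Proof of main results

*Proof of Theorem 1.* For (i), use Proposition 3.3 or 3.4, according to which term of $\mathcal R$ is largest. For (ii), use (i) if $\mathcal R^\sharp=\mathcal R$, and Proposition 3.5 otherwise. □

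*Proof of Theorem 2.* Write $\delta=\mathcal R^\sharp\le1$ and $\tau=\sqrt\lambda$. Since $\delta^{1/s}\ge N^{-h_1}$ and $\frac12\le s\le r$,

$$C_0\ge\tau\ge C_0\delta^{1/s}\ge C_0\max\{N^{-h_1},\delta^2\}.$$

Also $\delta^2\ge N^{-h_2}$ and $m\delta^2\ge m^{1/(2\alpha r+1)}\ge\log(2m/\eta)$. So Proposition 3.1 applies.

Its first two terms are at most $C\delta$. If $r\le1$, the third is at most $\tau^r$, because $N^{-h_1}\le\tau$. If $r>1$, it equals $N^{-h_1/2}\sqrt\tau\le\sqrt{C_0}\,\delta$. Finally, (2.2) gives $\tau\ge(m\delta^2)^{-\alpha}$, and hence $m^{-1/2}\tau^{-1/(2\alpha)}\le\delta$. □

*Proof of Theorem 3.* Use the notation of (3.1) and work on the event $E$ of Proposition 3.2. If $f$ is $h_2$-Hölder with constant $2LW$, then

$$\Big(\frac1m\sum_i\big(f(\hat\mu_i)-f(\mu_i)\big)^2\Big)^{1/2}\le2LW(2/N)^{h_2/2}\le3LW\delta. \tag{4.1}$$

So the elements of $\mathcal F_0\subset\mathcal G$ are more than $4\delta$ apart in $\|\cdot\|_m$. By Proposition 3.2(a) and Markov's inequality, $|\mathcal F_0|\le e^{(C_2+1)n}$ outside an event of probability $e^{-n}$.

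Condition on the $x_i$ and the bags. By maximality, some $f^\circ\in\mathcal F_0$ has $\|f^\circ-f^*\|_{\hat m}\le C_1\delta$. By (4.1) and Proposition 3.2(b), the numbers $b_i=f_\rho(\mu_i)-f^\circ(\hat\mu_i)$ have root mean square at most $C\delta$.

The variables $\xi_i=y_i-f_\rho(\mu_i)$ are conditionally independent and centered. By Assumption 1, their conditional moment generating functions are at most $e^{Ct^2}$ for $|t|\le1/C$. Thus there is a constant $t_0>0$ such that each fixed $\psi$ with $\|\psi\|_\infty\le2\kappa W$ satisfies, conditionally,

$$\mathbb E\exp\Big(t_0\sum_i\big[\xi_i\psi(\hat\mu_i)-\tfrac14\psi(\hat\mu_i)^2\big]\Big)\le1 .$$

By a union bound, outside a further event of probability $e^{-n}$,

$$\frac1m\sum_i\xi_i\psi(\hat\mu_i)\le\frac14\|\psi\|_{\hat m}^2+\frac{(C_2+2)\delta^2}{t_0}\qquad\text{for all }\psi\in\mathcal F_0-f^\circ .$$

For $\psi=\tilde f-f^\circ$, the least squares property gives

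$$\|\psi\|_{\hat m}^2\le\frac2m\sum_i(\xi_i+b_i)\psi(\hat\mu_i)\le\frac12\|\psi\|_{\hat m}^2+C\delta\|\psi\|_{\hat m}+C\delta^2 .$$

Hence $\|\tilde f-f^*\|_{\hat m}\le C\delta$, and (4.1) gives $\|\tilde f-f^*\|_m\le C\delta$.

Apply Lemma 2.1(c) to $\mathcal G$ with $t=C_3\delta$. For large $C_3$, Proposition 3.2(a) bounds the failure probability by

$$3\exp\Big(C_2n-\frac{C_3^2n}{288\kappa^2W^2}\Big)\le3e^{-n}.$$

Since $(\tilde f-f^*)/2\in\mathcal G$, we obtain $\|\tilde f-f^*\|_\rho\le C\delta$, and therefore $\|\tilde f-f_\rho\|_\rho\le C\delta$. By (3.1), the total failure probability $C/m+5e^{-n}$ is $O(1/m)$. □

*Proof of Corollary 1.* Let $\tau_*=m^{-\alpha/(2\alpha r+1)}$, so that the one-stage rate is $\tau_*^r$. The ratios of the other two terms of $\mathcal R$ to $\tau_*^r$ are

$$\big(N^{h_2}\tau_*^{2r}\big)^{-1/2}\qquad\text{and}\qquad\big(N^{h_1}\tau_*^{2r/s-1}\big)^{-\frac s{2\alpha s+2}},$$

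and $2r/s-1=\max\{1,2r-1\}$. If $N\ge m^\zeta$, both ratios are at most $1$. Then also $N^{-sh_1}\le\tau_*^{2r-s}\le\tau_*^r$, so $\mathcal R^\sharp=\tau_*^r$. If $N=o(m^\zeta)$, one of the ratios tends to infinity, and Theorem 1(i) applies. □

*Proof of Corollary 2.* If $2sh_1\ge h_2$, then $\mathcal R^\sharp=\mathcal R$ for all $m,N$, and Theorems 1(i) and 2 match. Otherwise take $N=\lceil m^t\rceil$. For sufficiently small $t>0$ and large $m$, we have $\mathcal R=N^{-h_2/2}$ and $\mathcal R^\sharp=N^{-sh_1}$. By Theorems 1(ii) and 3, every coefficient-based scheme then loses a factor of order at least $N^{h_2/2-sh_1}$ in the worst case. □
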